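# THE SURE-THING PRINCIPLE WITHOUT AN ORDERING IN FINITE GAMES AGAINST NATURE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study procedures which select optimal mixed strategies in finite games against Nature, and we ask what follows from one requirement. Suppose a strategy would be optimal if the true state were known to lie in $B$, and also if it were known to lie in a disjoint set $B'$. Then it should be optimal when the state is known only to lie in $B\cup B'$. This is the informal sure-thing principle of L. J. Savage [12], stated for choices rather than preferences. The Bayes, minimax and minimax regret procedures all obey it.

F. V. Atkinson, J. D. Church and B. Harris [2] proposed eight properties for a procedure under complete ignorance, and constructed a procedure which has them all. They also examined the procedures $\Delta_p$ which minimize the $\ell_p$ norm of the regret. Their list escapes the inconsistency theorems of H. Chernoff [4] and J. W. Milnor [9] because it does not ask that choices behave as if they came from an ordering of the strategies. We show that, in the presence of part of that list, the sure-thing principle restores an ordering of the regret vectors and determines its form.

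Let each problem have finitely many states, drawn from an infinite set $\Omega$. Suppose that the optimal set is always non-empty, convex and admissible, and that it is unaffected by dominated or redundant strategies and by the unit and origin of the loss. Suppose also that the procedure is continuous, in the sense of having a closed graph. Theorem 1 states that it then obeys the sure-thing principle if and only if it minimizes

$$\sum_s \pi_s\,(\text{regret in state } s)^p$$

for one exponent $1\le p<\infty$ and one system of positive weights $\pi_s$, $s\in\Omega$. Thus a prior distribution (possibly improper), its revision by conditioning, and the relevance of regret are all conclusions. No ordering, mixture independence axiom or symmetry of the states is assumed. When symmetry is added, exactly the procedures $\Delta_p$, $1\le p<\infty$, remain.

Theorem 2 drops continuity, and assumes instead symmetry and invariance under the addition of a constant to a column. A procedure which obeys the principle is then some $\Delta_p$ with $1<p<\infty$, or lexicographic minimax regret, or a refinement of the Laplace procedure $\Delta_1$. Of these, only lexicographic minimax regret ignores the duplication of states. It also follows that the first seven properties of [2] are already incompatible with the sure-thing principle.

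The class of problems is as follows. A *problem* is a real loss matrix $A$ with finitely many rows, whose columns are indexed by a finite non-empty set $S\subset\Omega$. The rows are the loss vectors of the pure strategies, and their convex hull $C(A)$ is the set of loss vectors of the mixed strategies. A *procedure* assigns to every problem a set $Q(A)$ of optimal loss vectors. For $B\subset S$ we write $x_B$ and $A_B$ for restrictions to $B$. Thus $A_B$ is the problem faced on learning that the state lies in $B$.

**2. Risk sets and regret.** Inequalities between vectors, strict or not, are meant in every coordinate, and $\mathbf 1=(1,\dots,1)$. A vector $y$ *dominates* $x$ if $y\le x$ and $y\ne x$. A point of a set is *admissible* if no point of the set dominates it.

The *risk set* of $A$ is $U(A)=C(A)+\mathbb R_+^S$. It has the same admissible points as $C(A)$, and its projection on $B$ is $U(A_B)$. Let $v(A)$ be the vector of column minima. The *regret vector* of $x$ is $x-v(A)$. A risk set is *normalized* if $v(A)=0$, and its interior points are then positive.

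For $|S|\ge2$, $\xi>0$ and $0\ne x\ge0$, put

$$H(\xi,x)=\{y\ge0:\ \xi\cdot y\ge\xi\cdot x\}.$$

We call this a *flat set* with normal $\xi$. It is the normalized risk set of the diagonal matrix with entries $\xi\cdot x/\xi_s$.

**3. Properties of decision procedures.** Properties 1 through 9 are numbered as in [2].

*Property 1.* $Q(A)$ is non-empty and is contained in $C(A)$.

*Property 2.* $Q$ ignores the order of the rows, and commutes with the renaming of states by any bijection between finite subsets of $\Omega$.

*Property 3.* Every point of $Q(A)$ is admissible in $C(A)$.

*Property 4.* $Q(A)$ is convex.

*Property 5.* $Q(\lambda A+b)=\lambda Q(A)+b$ for $\lambda>0$ and $b\in\mathbb R^S$, where $b$ is added to every row.

*Property 6.* If each column of $A$ outside $B$ is a convex combination of columns in $B$, then $Q(A_B)$ is the projection of $Q(A)$ on $B$.

*Property 7.* $Q(A)$ depends only on $U(A)$.

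*Property 8.* If $A_j\to A$, $x_j\in Q(A_j)$ and $x_j\to x$, then $x\in Q(A)$. Here the states and the number of rows are fixed.

*Property 9.* If $A'$ consists of some of the rows of $A$, then $Q(A)\cap C(A')\subset Q(A')$.

*Property 10 (the sure-thing principle).* Let $S$ be the union of disjoint non-empty sets $B$ and $B'$. If $x\in C(A)$, $x_B\in Q(A_B)$ and $x_{B'}\in Q(A_{B'})$, then $x\in Q(A)$.

We also use two weaker properties. *Property 5′* is Property 5 for constant vectors $b$ only, and says that the unit and origin of the loss are immaterial. *Property 6′* is Property 6 for the case in which each column outside $B$ duplicates a column in $B$.

The essential loss vectors of [2] are the vertices of $U(A)$, so Property 7 is equivalent to the version given there. Property 9 is Chernoff's Postulate 4. It is rejected in [2], and we do not assume it.

Two kinds of procedure will appear. For $1\le p<\infty$ and positive weights $\pi_s$, $s\in\Omega$, let

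$$F_\pi(r)=\sum_{s\in S}\pi_s r_s^p,$$

and let $\Delta_{p,\pi}(A)$ be the set of points $x\in C(A)$ which minimize $F_\pi(x-v(A))$. Constant weights give $\Delta_p$, and $p=1$ gives the Bayes procedures.

Each $\Delta_{p,\pi}$ has Properties 1, 3, 4, 5, 7 and 8, because $F_\pi$ is continuous, strictly increasing, convex and homogeneous on the orthant. It has Property 10 because $F_\pi$ is a sum over the states and $v_s(A)$ depends only on column $s$.

LEMMA 1. *Fix $p$ and a set $S$ with $|S|\ge2$. If $F_\pi$ and $F_{\pi'}$ have a common minimizer on every flat set in $\mathbb R^S$, then $\pi$ and $\pi'$ are proportional on $S$.*

PROOF. For $p>1$, the minimizer $x$ of $F_\pi$ on a flat set with normal $\xi$ is positive, and $\pi_sx_s^{p-1}$ is proportional to $\xi_s$. This gives the assertion. For $p=1$, a minimizer is supported on the states where $\pi_s/\xi_s$ is least. Taking $\xi_s=(\pi_s\pi_s')^{1/2}$, we find a state at which $\pi_s/\pi'_s$ is both least and greatest. ∎

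The *lexicographic minimax regret procedure* $\Lambda$ arranges the regrets in decreasing order and minimizes the resulting vector lexicographically, as in D. Schmeidler's nucleolus [13]. A minimizer $\ell$ over a normalized risk set $V$ exists by compactness of $C(A)$ and monotonicity. For every $y\in V$ with $y\neq\ell$,

$$\max_{s\in J}\ell_s<\max_{s\in J}y_s,\qquad\text{where } J=\{s:y_s\ne\ell_s\},\tag{1}$$

since otherwise $(y+\ell)/2$ would be lexicographically better than $\ell$. This comparison is the protective criterion of S. Barberà and M. Jackson [3]. At most one point of $V$ can satisfy (1) against every other point. It follows directly from (1) that $\Lambda$ has Properties 1 through 5, 6′, 7 and 10.

We now compare these requirements with earlier ones. Savage [12] and Anscombe and Aumann [1] derive a prior from a preference ordering. Milnor [9] and Chernoff [4] characterize the Laplace procedure with an ordering, or with consistency conditions which include Property 9. E. Nordbrock [11] extends the construction of [2] to more general statistical problems.

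The closest earlier result is due to T. Hayashi [5], who axiomatized the minimization of an expected power of regret. He studied its consistency under the arrival of information in [6]. His axioms, like those of J. Stoye [14] for minimax regret, include mixture independence and independence of irrelevant alternatives among problems with the same column minima. These two axioms supply at the outset an ordering of regret vectors, which we have to derive. On the other hand, [5] treats a fixed state space and does not require Property 4, whereas we use both Property 4 and an unlimited supply of states.

Property 10 is a weak form of H. P. Young's consistency condition for voting rules [15]. In allocation problems, additive criteria have been derived without an ordering by R. B. Myerson [10], from linearity in the feasible set, and by T. Lensberg [8], from stability under the departure of agents. In that literature the $\Delta_p$ are the compromise solutions of P. L. Yu [16].

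**4. Consequences of the sure-thing principle.** Throughout this section $Q$ has Properties 1, 3, 4, 5′, 7 and 10. By Property 7 we may apply $Q$ to risk sets. For a normalized risk set $V$ and a vector $v$ of column minima, let

$$Q^v(V)=Q(V+v)-v$$

be the set of optimal regret vectors, where $v$ is restricted to the states of $V$. Property 5′ gives

$$Q^{\lambda v}(\lambda V)=\lambda Q^v(V),\qquad Q^{v+\mu\mathbf 1}(V)=Q^v(V).\tag{2}$$

For vectors $x,y$ on the same states, write $x\succ y$ *at* $v$ if there is a normalized risk set $V$ such that $x\in Q^v(V)$, $y\in V$, and $(x+y)/2$ is interior to $V$. When $v$ is not mentioned it is $0$. No transitivity is implied by the notation. In particular,

$$x\in Q^v(H(\xi,x)),\quad y\ge0,\quad x+y>0,\quad \xi\cdot y>\xi\cdot x\quad\Longrightarrow\quad x\succ y\ \text{ at } v.\tag{3}$$

Two partitions of a finite set of states will be called *transverse* if all their blocks have at least two states, and a block of one meets a block of the other in at most one state. The main device of the paper is to apply the sure-thing principle to a single problem along two such partitions.

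LEMMA 2. *Let $\mathcal B,\mathcal B'$ be transverse partitions of $S$, and let $v,z,z'\in\mathbb R^S$.*

(i) *Suppose each block $B$ of either partition carries a normalized risk set $V_B$ containing $z_B$ and $z'_B$. Suppose that $z_B\in Q^v(V_B)$ for $B\in\mathcal B$, and $z'_B\in Q^v(V_B)$ for $B\in\mathcal B'$. Then no $y$ which dominates $(z+z')/2$ has $y_B\in V_B$ for all blocks $B$.*

(ii) *It is impossible that, at $v$, we have $z_B\succ z'_B$ for all $B\in\mathcal B$ and $z'_B\succ z_B$ for all $B\in\mathcal B'$.*

PROOF. Suppose that a vector $y$ as in (i) exists. For each block choose a matrix $G^B$ with risk set $V_B$, and let $M$ exceed all entries of these matrices. Form a matrix $A$ on $S$ with the following rows: $z$, $z'$, $y$, and every row of every $G^B$, extended by the value $M$ outside $B$.

We claim that $U(A_B)=V_B$ for every block $B$. The rows of $G^B$ occur in $A_B$, and $z_B,z'_B,y_B$ lie in $V_B$. Any other row of $A_B$ comes from a different block. It therefore equals $M$ except in at most one state $s$, where it is non-negative. Since $V_B$ is normalized, some row of $G^B$ vanishes at $s$, and all entries of that row are below $M$. Hence the row in question lies in $V_B$, and the claim follows.

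Repeated use of Property 10 along $\mathcal B$ now gives $z+v\in Q(A+v)$. Along $\mathcal B'$ it gives $z'+v\in Q(A+v)$. By Property 4 their midpoint is optimal. But it is dominated by the row $y+v$, contrary to Property 3.

Part (ii) follows from (i) with $y=(z+z')/2-\epsilon\mathbf 1$ and $\epsilon>0$ small. ∎

We first consider problems with two states. For distinct $s,t$ and $\rho>0$, let $T_{st}(\rho)\subset[0,\infty]$ be the set of ratios $x_s/x_t$ of the optimal points of $\{y\ge0:\rho y_s+y_t\ge1\}$. By (2), a non-zero $x\ge0$ is optimal in $H((\rho,1),x)$ exactly when $x_s/x_t\in T_{st}(\rho)$. Also, $\tau\in T_{st}(\rho)$ if and only if $1/\tau\in T_{ts}(1/\rho)$.

LEMMA 3. *Let $s_1,\dots,s_k$ be distinct states, where $k\ge4$ is even and indices are taken modulo $k$.*

(i) *There are no numbers $a_i\ge0$, $\alpha_i>0$ such that, for every $i$,*

$$(a_i,\ a_{i+1}+\alpha_{i+1})\succ(a_i+\alpha_i,\ a_{i+1})\quad\text{on the pair }(s_i,s_{i+1}).\tag{4}$$

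(ii) *If the numbers $\tau_i\in T_{s_is_{i+1}}(\rho_i)$ are finite and $\prod\tau_i<1$, then $\prod\rho_i\le1$.*

PROOF. The pairs $\{s_i,s_{i+1}\}$ with $i$ odd and those with $i$ even form transverse partitions. Let $z$ equal $a_i$ for odd $i$ and $a_i+\alpha_i$ for even $i$, and let $z'$ make the opposite choices. Then (4) contradicts Lemma 2(ii).

For (ii), suppose $\prod\rho_i>1$. We can choose $\alpha_i>0$ with $\alpha_{i+1}<\rho_i\alpha_i$ for all $i$. Since $\prod\tau_i<1$, the series

$$a_i=\sum_{h\ge1}\tau_i\tau_{i+1}\cdots\tau_{i+h-1}\,\alpha_{i+h}$$

converge, and $a_i=\tau_i(a_{i+1}+\alpha_{i+1})$. Thus the left side of (4) is optimal in a flat set with normal $(\rho_i,1)$. Now (3) yields (4), contrary to (i). ∎

LEMMA 4. *If $Q$ has Property 2 or Property 8, one of the following holds.*

(a) *There are $p\in[1,\infty)$ and weights $\pi_s>0$ with the following property, where $w_s(r)=\pi_sr^{p-1}$. On every pair of states, $x\succ y$ whenever $x>0$, $y\ge0$ and $\sum_s w_s(x_s)(y_s-x_s)>0$.*

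(b) *There are numbers $c_s>0$ such that, on every pair $\{s,t\}$, $x\succ y$ whenever $x>0$, $c_sx_s=c_tx_t$, $y\ge0$, and $y$ exceeds $x$ in some coordinate.*

*Under Property 2, the numbers $\pi_s$ or $c_s$ may be taken equal.*

PROOF. Let

$$\Gamma_{st}=\{(\log\rho,\log\tau):\ \tau\in T_{st}(\rho),\ 0<\tau<\infty\}.$$

Then $\Gamma_{ts}=-\Gamma_{st}$. Apply Lemma 3(ii) to a cycle of four distinct states and to its reverse. It shows that the two coordinates of a point of $\Gamma_{s_1s_2}+\Gamma_{s_2s_3}+\Gamma_{s_3s_4}+\Gamma_{s_4s_1}$ always have non-negative product. Such families of sets are described by Theorem A of the appendix.

*Case 1: no $T_{st}(\rho)$ contains $0$.* Then none contains $\infty$, and each $\Gamma_{st}$ projects onto the first axis. Theorem A provides $\kappa\ge0$ and $c_s=e^{\gamma_s}$ such that $x>0$ is optimal in $H((\rho,1),x)$ exactly when

$$c_sx_s/(c_tx_t)=\rho^\kappa .$$

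If $\kappa>0$, (3) gives (a) with $p=1+1/\kappa$ and $\pi_s=c_s^{1/\kappa}$. If $\kappa=0$, the normal is arbitrary and (3) gives (b). Under Property 2 we have $T_{st}=T_{ts}$, so $c_s=c_t$.

*Case 2: some $T_{st}(\rho)$ contains $0$, and Property 8 holds.* For any pair put $I_{st}=\bigcup_\rho T_{st}(\rho)$. The optimal set of the matrix with rows $(1/\rho,0)$ and $(0,1)$ is non-empty, convex and upper semicontinuous in $\rho$. Hence $I_{st}$ is an interval.

This interval is not $\{0\}$. Otherwise, letting $\rho\to\infty$, the row $(0,1)$ would be optimal in the presence of the row $(0,0)$. Interchanging $s$ and $t$ shows that it is not $\{\infty\}$. So every $I_{st}$ meets $(0,\infty)$.

Let $0\in T_{s_1s_2}(\rho_1)$, and let $s_3,s_4$ be two other states. Fix finite ratios for the pairs $(s_2,s_3)$ and $(s_4,s_1)$. Lemma 3(ii) bounds from above the values of $\rho$ for which $T_{s_3s_4}(\rho)$ has a finite element. Thus $T_{s_3s_4}(\rho)=\{\infty\}$ for large $\rho$, and $T_{s_4s_3}(\rho)=\{0\}$ for small $\rho$. Since $\Omega$ is infinite, one repetition of this argument reaches every ordered pair.

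Consequently every $I_{st}$ equals $[0,\infty]$. Each $\Gamma_{st}$ projects onto the second axis and has bounded first coordinate. Apply Theorem A with the axes interchanged. Boundedness forces $\kappa=0$, so $\Gamma_{st}$ is the line $\log\rho=\gamma_t-\gamma_s$. With $\pi_s=e^{-\gamma_s}$, every $x>0$ is therefore optimal in $H((\pi_s,\pi_t),x)$. This gives (a) with $p=1$.

*Case 3: some $T_{st}(\rho)$ contains $0$, and Property 2 holds.* Now $T=T_{st}$ does not depend on the pair, and $1\in T(1)$ by Properties 2 and 4. Let $0\in T(\rho_0)$. Suppose that $T(\rho)$ contains some $\tau>0$, where $\rho<1$. Then $1/\tau\in T(1/\rho)$ is finite, and Lemma 3(ii) gives $\rho_0\rho^{1-k}\le1$ for all even $k\ge4$, which is false. Hence $T(\rho)=\{0\}$ for all $\rho<1$.

Let $x>0$, $y\ge0$ and $y_1+y_2>x_1+x_2$. For $\theta>1$ near $1$, the normalized risk set

$$V=H((\theta,1),x)\cap H((1,\theta),x)$$

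contains $y$ and has $(x+y)/2$ in its interior. To obtain (a) with $p=1$ and equal weights, it suffices to show that $Q(V)=\{x\}$.

Suppose that $b\in Q(V)$ and $b\ne x$. By Property 3 some coordinate of $b$ is below that of $x$, say $b_1<x_1$. The inequality with normal $(\theta,1)$ then gives $b_2>x_2$, and implies that the inequality with normal $(1,\theta)$ is strict at $b$. Therefore

$$b\succ(b_1+\alpha,\ b_2-\beta)\quad\text{for all small }\alpha,\beta>0\text{ with }\beta<\theta\alpha.\tag{5}$$

For a large even $k$, choose numbers satisfying

$$\theta\alpha_1>\alpha_2>\alpha_3>\dots>\alpha_k>\alpha_1>0,\qquad\alpha_2+\dots+\alpha_k=b_2 .$$

They are small, since $\alpha_1<b_2/(k-1)$. Put $a_1=b_1$, and $a_i=\alpha_{i+1}+\dots+\alpha_k$ for $2\le i\le k$, so that $a_k=0$.

Relation (4) holds for $i=1$ by (5). For $2\le i<k$ its left side is $(a_i,a_i)$, and it holds by (3) because $1\in T(1)$ and $\alpha_i>\alpha_{i+1}$. For $i=k$ it holds by (3) because $0\in T(\rho)$ when $\alpha_1/\alpha_k<\rho<1$. This contradicts Lemma 3(i). ∎

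To pass from two states to many, we need a problem whose solution has positive regret in every state.

LEMMA 5. *Let $|S|\ge2$. Under Property 8, for each $v\in\mathbb R^S$ there are $x>0$ and $\xi>0$ with $x\in Q^v(H(\xi,x))$. Under Property 2 this holds for $v=0$.*

PROOF. Under Property 2, average an optimal point of $H(\mathbf 1,\mathbf 1)$ over all permutations of the states.

Under Property 8, let $\Sigma$ be the probability simplex on $S$. For $h\in\Sigma$ let $D_h$ be the diagonal matrix with entries $h_s$, and let $K(h)\subset\Sigma$ be the set of optimal mixed strategies for $D_h+v$. For $\phi\in\Sigma$ let $L(\phi)$ be the set of $h\in\Sigma$ which maximize $h\cdot\phi$. Both correspondences have closed graphs and non-empty convex values. Kakutani's fixed point theorem [7] gives $h,\phi$ with $\phi\in K(h)$ and $h\in L(\phi)$.

The optimal regret vector $x=(\phi_sh_s)$ is non-zero, since $h\cdot\phi=\max_s\phi_s>0$. By Property 3, $D_h$ has no zero row, so $h>0$. Then $h\in L(\phi)$ forces $\phi$ to be uniform. Hence $x>0$, and the risk set of $D_h$ is flat. ∎

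LEMMA 6. *Suppose that (a) holds, and that $Q$ has either Property 8 or both Properties 2 and 5. Then $Q(A)\subset\Delta_{p,\pi}(A)$ for every $A$.*

PROOF. For one state this is Property 3. Let $|S|\ge2$ and $v\in\mathbb R^S$. Under Properties 2 and 5 it suffices to treat $v=0$.

Choose a set $S'$ disjoint from $S$ and a bijection $\sigma:S\to S'$, and extend $v$ by $v_{\sigma s}=v_s$. By Lemma 5 there is a positive $x'\in Q^v(H(\xi',x'))$ on $S'$. Put

$$\zeta_t=\xi'_t/w_t(x'_t)\quad(t\in S'),\qquad\pi'_s=\zeta_{\sigma s}\pi_s\quad(s\in S).$$

We claim that, for every normalized $V$ on $S$, every $x\in Q^v(V)$ minimizes $F_{\pi'}$ over $V$.

If not, the convexity of $F_{\pi'}$ gives $y\in V$ with

$$\sum_{s\in S}\zeta_{\sigma s}\,w_s(x_s)(y_s-x_s)<0.\tag{6}$$

Here $w_s$ is extended continuously to $0$. Increasing $y$ slightly, we may take it interior to $V$. Define $d$ on $S\cup S'$ by

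$$d_s=y_s-x_s,\qquad d_{\sigma s}=-\frac{w_s(x_s)d_s+\eta}{w_{\sigma s}(x'_{\sigma s})}.$$

By (6), we can fix $\eta>0$ so small that $\xi'\cdot d_{S'}>0$.

Let $z=(x,x')$ and $z'=z+\epsilon d$. For small $\epsilon>0$, $z'_S$ is interior to $V$ and $z'_{S'}$ is interior to $H(\xi',x')$. Hence $z'>0$, and at $v$ we have $z_S\succ z'_S$ and $z_{S'}\succ z'_{S'}$. On each pair $B=\{s,\sigma s\}$,

$$\sum_{t\in B}w_t(z'_t)(z_t-z'_t)=\epsilon(\eta+o(1))>0.$$

So $z'_B\succ z_B$ by (a). This also holds at $v$, by (2), because $v$ is constant on $B$. The partition $\{S,S'\}$ is transverse to the partition into pairs. This contradicts Lemma 2(ii), and the claim is proved.

First let $v=0$. The same $x'$ and $\xi'$ then serve for every $\sigma$. By the claim and Lemma 1, all the vectors $(\zeta_{\sigma s})_{s\in S}$ are proportional. They have the same sum, so they coincide, and $\zeta$ is constant. Thus every point of $Q(V)$ minimizes $F_\pi$ over $V$.

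Now let $v$ be arbitrary and assume Property 8. By (2), the claim and the homogeneity of $F_{\pi'}$, the set $Q^{\lambda v}(V)=\lambda Q^v(\lambda^{-1}V)$ consists of minimizers of $F_{\pi'}$ over $V$. Letting $\lambda\to0$, we obtain such a minimizer in $Q(V)$, and it minimizes $F_\pi$ as well. By Lemma 1, $\pi'$ is proportional to $\pi$. The claim now gives the lemma. ∎

LEMMA 7. *Suppose that (b) holds, and that $Q$ has Property 2 or Property 8. Then for normalized $V$, every $x\in Q(V)$ minimizes $\max_s c_sx_s$ over $V$.*

PROOF. Measure regret in state $s$ in units of $1/c_s$. Flat sets remain flat, and Lemmas 2 and 5 and the homogeneity of $Q$ are unaffected. So we may take $c_s=1$. We may also assume $|S|\ge2$. Identify $S$ with a disjoint set $S'$ by a bijection $\sigma$, and write $\vee$ for the coordinatewise maximum.

Let $V$ on $S$ and $V'$ on $S'$ be normalized, and let $x\in Q(V)$, $x'\in Q(V')$. Then

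$$x\vee x'\ \text{ is not interior to both }V\text{ and }V'.\tag{7}$$

Otherwise $y=(x\vee x')-\epsilon\mathbf 1$ is interior to both for small $\epsilon>0$. Put $z=(x,x')$ and $z'=(y,y)$. Then $z\succ z'$ on $S$ and on $S'$, while $z'\succ z$ on each pair $\{s,\sigma s\}$ by (b). This contradicts Lemma 2(ii).

Apply (7) to the flat sets and positive points $x,x'$ given by Lemma 5. If $x$ and $x'$ were not proportional, we could dilate $x'$ and $V'$ so that neither $x\le x'$ nor $x'\le x$. Then $x\vee x'$ would be interior to both sets. So $x'$ is proportional to $x$ under every $\sigma$, and $x'$ is constant. Hence each vector $\mu\mathbf 1$, $\mu>0$, is optimal in some flat set $V'$ on $S'$.

Now let $V$ be arbitrary and $x\in Q(V)$. If

$$\min_{y\in V}\max_s y_s<\mu<\max_sx_s,$$

then $x\vee\mu\mathbf 1$ is interior to both $V$ and $V'$, contrary to (7). ∎

LEMMA 8. *If (b) holds with equal $c_s$, and $Q$ has Properties 2 and 5, then $Q=\Lambda$.*

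PROOF. By Lemma 7, $\mu\mathbf 1$ is optimal in $H(\xi,\mu\mathbf 1)$ for all $\mu>0$ and $\xi>0$.

Let $V$ be normalized, let $\Lambda(V)=\{\ell\}$, and suppose that $x\in Q(V)$ differs from $\ell$. Let $J$ be the set of states where they differ. Both points are admissible, so $N=|J|\ge2$. By (1) we can choose $\mu$ with $\max_J\ell_s<\mu<\max_Jx_s$. Let $x^*$ equal $\mu$ on $J$ and $x$ elsewhere. Then $x^*\ge\ell$, so $x^*\in V$.

Take $N$ disjoint copies $S\times\{i\}$, $i\in\mathbb Z_N$, of the state set in $\Omega$, and identify $J$ with $\mathbb Z_N$. Let $z=x$ and $z'=x^*$ on every copy. The partition $\mathcal B$ consists of the copies, each carrying $V$. A transverse partition $\mathcal B'$ has blocks of two kinds.

The first are the sets $\{s\}\times\mathbb Z_N$, $s\notin J$. On such a block $z$ and $z'$ are the same constant vector. It is optimal in a flat set or, if it is zero, in the orthant.

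The second are the sets $\{(j,i+j):j\in J\}$, $i\in\mathbb Z_N$. On such a block $z$ is a copy of $x_J$ and $z'=\mu\mathbf 1$. We give it the set $H(\xi,\mu\mathbf 1)$, where $\xi$ is chosen with $\xi\cdot x_J>\xi\cdot\mu\mathbf 1$. The midpoint of $z$ and $z'$ is interior to this set.

Let $y$ be obtained from $(z+z')/2$ by subtracting a small $\epsilon>0$ at each state of $J\times\mathbb Z_N$. On each copy of $S$ we have $y\ge(x+\ell)/2\in V$. On the blocks of $\mathcal B'$, $y$ also stays in the assigned sets. This contradicts Lemma 2(i). Thus $Q=\Lambda$ on normalized risk sets, and by Property 5 on all risk sets. ∎

**5. Characterization of the procedures.** We can now establish the main theorem.

THEOREM 1. *Let $\Omega$ be infinite. A procedure has Properties 1, 3, 4, 5′, 7, 8 and 10 if and only if it is $\Delta_{p,\pi}$ for some $p\in[1,\infty)$ and positive weights $\pi_s$, $s\in\Omega$. The exponent is unique, and the weights are unique up to a common factor.*

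PROOF. Sufficiency was shown in Section 3. For necessity we first exclude alternative (b) of Lemma 4, using an example from [2]. Consider the matrix with rows

$$(2,0,2),\quad(2,2,0),\quad(1,1,1),\quad(0,1+\epsilon,1+\epsilon),$$

and divide column $s$ by $c_s$. For $\epsilon>0$ the third row is the only minimizer of $\max_sc_sx_s$, so it is optimal by Lemma 7. By Property 8 it is optimal for $\epsilon=0$, where the fourth row dominates it. This is a contradiction.

Thus (a) holds, and Lemma 6 gives $Q(A)\subset\Delta_{p,\pi}(A)$. For $p>1$ the latter set is a single point. For $p=1$, let $x\in\Delta_{1,\pi}(A)$ and adjoin the row $x-\epsilon\mathbf 1$. It is the only Bayes point of the new problem, so it is optimal. Letting $\epsilon\to0$, Properties 8 and 7 give $x\in Q(A)$.

Finally, for $p>1$ we have $T_{st}(\rho)=\{(\rho\pi_t/\pi_s)^{1/(p-1)}\}$, while for $p=1$ this set jumps from $\{0\}$ to $\{\infty\}$ at $\rho=\pi_s/\pi_t$. So $Q$ determines $p$ and the ratios of the weights. ∎

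In particular, the full Property 5, which says that only regret matters, follows from the hypotheses.

COROLLARY 1. *The procedures with Properties 1 through 5, 7, 8 and 10 are exactly the $\Delta_p$, $1\le p<\infty$. No procedure with the properties of Theorem 1, symmetric or not, has Property 6′.*

PROOF. By uniqueness, Property 2 forces the weights to be equal. In a problem on $\{s,t\}$, duplicating column $t$ at a new state $t'$ has the effect of replacing $\pi_t$ by $\pi_t+\pi_{t'}$. By Lemma 1 this changes the solution of some problem. ∎

COROLLARY 2. *For a procedure with the properties of Theorem 1, the following are equivalent: it is a Bayes procedure $\Delta_{1,\pi}$; every problem has an optimal pure strategy; Property 9 holds.*

PROOF. Bayes procedures have the last two properties. If $p>1$, the only optimal point $x$ for the rows $(1,0),(0,1)$ lies strictly between them. Adjoin $x$ as a row, and then delete $(0,1)$. The risk set becomes a translate of a flat set, whose optimal point lies strictly between $x$ and $(1,0)$. So Property 9 fails as well. ∎

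When states can be subdivided, the weights form a measure. Let $\mathcal R$ be a ring of events in which every event is disjoint from some non-empty event. An example is the ring of finite unions of bounded intervals $[a,b)$.

COROLLARY 3. *Let the columns of a problem be indexed by finitely many disjoint non-empty events of $\mathcal R$. Suppose that $Q$ has the properties of Theorem 1, and that the optimal strategies do not change when an event is split into two events with the same column. Then $Q=\Delta_{p,\pi}$, where $1\le p<\infty$ and $\pi$ is a finitely additive measure on $\mathcal R$, finite and positive on non-empty events.*

PROOF. All events in this proof are non-empty. Every finite disjoint family extends to an infinite one, to which Theorem 1 applies. The exponent and the weight ratio $\rho(E,F)$ are determined by the problems on $\{E,F\}$ alone. Any two pairs are disjoint from a third, so the exponent is always the same. For disjoint $E,F,G$ we have $\rho(E,F)\rho(F,G)=\rho(E,G)$.

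Fix $E_0$, and put $\pi(E)=\rho(E,G)/\rho(E_0,G)$, with $G$ disjoint from $E\cup E_0$. Disjoint choices of $G$ give the same value, and hence all choices do. It follows that $\pi(E)/\pi(F)=\rho(E,F)$ for disjoint $E,F$, so that $Q=\Delta_{p,\pi}$. Comparing problems on $\{E\cup F,G\}$ and $\{E,F,G\}$, Lemma 1 gives $\pi(E\cup F)=\pi(E)+\pi(F)$. ∎

Without continuity, the symmetric procedures are described by the following theorem.

THEOREM 2. *Let $\Omega$ be infinite, and let $Q$ have Properties 1 through 5, 7 and 10. Then $Q=\Delta_p$ for some $p\in(1,\infty)$, or $Q=\Lambda$, or $Q(A)\subset\Delta_1(A)$ for every $A$.*

PROOF. Lemma 4 holds with equal weights. In alternative (a) apply Lemma 6, noting that $\Delta_p(A)$ is a single point for $p>1$. In alternative (b) apply Lemma 8. ∎

COROLLARY 4. *Lexicographic minimax regret is the only procedure with Properties 1 through 5, 6′, 7 and 10. No procedure has Properties 1 through 7 together with Property 10.*

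PROOF. Suppose that Property 6′ holds and that $Q(A)\subset\Delta_p(A)$ for all $A$, with $p$ finite. Then $x_1^p+x_2^p$ and $x_1^p+2x_2^p$ have a common minimizer on every flat set, contrary to Lemma 1. So $Q=\Lambda$, which has the listed properties.

It remains to show that $\Lambda$ lacks Property 6. Take the rows

$$(0,4,0,2),\quad(0,4,2,0),\quad(4,0,0,2),\quad(4,0,2,0).$$

Here $\Lambda$ selects $(2,2,1,1)$. Adjoin a fifth column equal to the average of the first and third. The minimax regret points are now $(2,2,b,2-b,1+b/2)$ for $0\le b\le2$, and $\Lambda$ selects $b=2/3$ instead of $b=1$. ∎

In particular, the iterated procedures of [2] violate the sure-thing principle, as must every other procedure with the eight properties.

The admissible minimax regret procedure $\Delta_\infty$ of [2] has Property 10, but it does not occur in Theorem 2. The reason is that, contrary to Theorem 1 of [2], it lacks Property 4. Consider the rows

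$$(3,3,0,3),\quad(3,3,3,0),\quad(3,3,1,1),\quad(0,6,3,3),\quad(6,0,3,3).$$

The first two are admissible and have minimax regret, but the third dominates their midpoint.

We close by showing that none of Properties 4, 5′, 7, 8 and 10 can be omitted from Theorem 1. Write $r=x-v(A)$. Each of the following procedures has the remaining properties of the theorem and is not of the form $\Delta_{p,\pi}$.

- Without Property 4, minimize $\sum_s\sqrt{r_s}$.
- Without Property 5′, minimize $\sum_se^{x_s}$.
- Without Property 7, minimize $\sum_s(r_s+R_s)^2$, where $R_s$ is the largest regret in column $s$.
- Without Property 8, take $\Lambda$.
- Without Property 10, take an iterated procedure of [2].

Nor can $\Omega$ be taken finite. Let $3\le|\Omega|<\infty$, and use $\Delta_2$ on proper subsets of $\Omega$. For a problem $A$ on all of $\Omega$, let $g(A)$ be the least distance from $U(A)$ to a point $(\Delta_2(A_B),\Delta_2(A_{\Omega\setminus B}))$, over non-empty proper subsets $B$, and minimize $\sum_s(r_s+g(A))^2$.

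This procedure has Properties 1 through 5, 7 and 8. It has Property 10, because the hypothesis of that property for a problem on $\Omega$ forces $g(A)=0$. It agrees with $\Delta_2$ on two states. But on a flat set on $\Omega$ we have $g(A)>0$, and if the normal is not constant the selected point differs from that of $\Delta_2$. So the procedure is not any $\Delta_{p,\pi}$.

## APPENDIX—A FUNCTIONAL INEQUALITY

THEOREM A. *Let $\Omega$ be infinite. For distinct $s,t\in\Omega$, let $\Gamma_{st}\subset\mathbb R^2$ project onto the first axis, with $\Gamma_{ts}=-\Gamma_{st}$. Suppose that, for any four distinct elements, the coordinates of every point of $\Gamma_{s_1s_2}+\Gamma_{s_2s_3}+\Gamma_{s_3s_4}+\Gamma_{s_4s_1}$ have non-negative product. Then there are $\kappa\ge0$ and numbers $\gamma_s$ such that*

$$\Gamma_{st}=\{(u,\ \kappa u+\gamma_t-\gamma_s):u\in\mathbb R\}.$$

PROOF. Fix a cycle of four elements, and choose any functions $g_1,\dots,g_4$ on $\mathbb R$ whose graphs lie in the four sets. Then

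$$\sum g_i(u_i)\ge0\ \text{ if }\sum u_i>0,\qquad\sum g_i(u_i)\le0\ \text{ if }\sum u_i<0.\tag{A.1}$$

Given $u<u'$, let the other three arguments have sum $-(u+u')/2$. Then (A.1) yields $g_i(u)\le g_i(u')$. Each $g_i$ is therefore non-decreasing and has points of continuity. Moreover, (A.1) gives $\sum g_i(u_i)=0$ whenever $\sum u_i=0$ and some $g_i$ is continuous at $u_i$.

Fix a point of continuity of $g_1$. We find that $g_2(u)+g_3(u')$ depends only on $u+u'$. Hence $g_2-g_2(0)$ and $g_3-g_3(0)$ are the same additive function. Being non-decreasing, it equals $\kappa u$ for some $\kappa\ge0$. Rotating the cycle, we see that all four functions are affine with slope $\kappa$, and that their intercepts have sum zero.

The functions were chosen arbitrarily, and two functions which differ at just one point cannot both be affine. So each $\Gamma_{st}$ is a line. Disjoint pairs lie on a common cycle, and any two pairs are disjoint from a third. Hence all the lines have the same slope.

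Let $\beta_{st}=-\beta_{ts}$ be the intercept of $\Gamma_{st}$, and put $\delta(r,s,t)=\beta_{rs}+\beta_{st}+\beta_{tr}$. The cycle $r,s,t,s'$ gives

$$\beta_{rs}+\beta_{st}=\beta_{rs'}+\beta_{s't}.$$

Thus $\delta$ is unchanged when one of its arguments is replaced by a new element, and so it is constant. It changes sign when the triple is reversed, so it is zero. Fixing $o\in\Omega$, we may take $\gamma_o=0$ and $\gamma_s=\beta_{os}$. ∎
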